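# Optimal block-averaging kernels and Ramanujan partitions of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a finite Markov chain can be accelerated by averaging over a partition into small blocks. For every reversible chain, every target and every list of block sizes, we construct in polynomial time a partition whose projection chain obeys an explicit Ramanujan-type bound. The bound depends only on the mean return probabilities, the number of blocks and the largest atom of the target. For transitive chains and blocks of size at most $b$, the bound is asymptotically the exact optimum, provided that the chain has a small metastable set or has degree at most $b-2$. In particular, blocks of three states give every symmetric chain without holding a spectral gap of at least $1-2\sqrt2/3$, and this constant is best possible. For arbitrary chains, we obtain the leading term of the optimum over balanced partitions.

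**MSC:** 60J10, 60J22, 65C40, 05C50, 90C27.

## 1 Introduction

Lim and Choi [15] ask which partition of the state space gives the greatest acceleration when a sampler $P$ is combined with the Gibbs kernel $G$ that resamples within a block. They treat two blocks, where the question becomes a cut problem. With two blocks, however, $G$ requires exact draws from a set carrying at least half of the target mass. Averaging is cheap when the blocks are small, and this is the regime studied here.

To be specific, let $P$ have stationary distribution $\pi$ on $n$ states, let $\Pi$ be the kernel with all rows equal to $\pi$, and let $\overline P$ be the projection chain of the partition. We consider

$$\min_G\lambda_2(\overline P),\qquad \min_G\|PG-\Pi\|_\pi,\qquad \min_{G,G'}\|GPG'-\Pi\|_\pi,$$

under a constraint on the sizes or the masses of the blocks. The first problem asks for the largest spectral gap of the averaged chain. The answer is expressed through

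$$g(z):=\sum_{l\ge0}\frac{\mathbb P_\pi(X_l=X_0)}{z^{l+1}},\qquad \rho(P,\varepsilon):=\inf_{z>1}\Big\{z-\frac{1-\varepsilon}{g(z)}\Big\},\tag{1.1}$$

where $(X_l)$ is the stationary chain with kernel $P$.

Theorem 4.1 shows that, for every reversible $P$ and any $k$ prescribed block sizes with $(k-1)\pi_{\max}\le\varepsilon<1$, some partition satisfies $\lambda_2(\overline P)\le\rho(P,\varepsilon)$. For a symmetric kernel with zero diagonal and blocks of size at most $b$, this gives

$$\lambda_2(\overline P)\le\frac{2\sqrt{b-1}}b,$$

the Ramanujan bound for degree $b$. No assumption is made on the degrees, the smallest transition probability or the connectivity of $P$.

Our main result, Theorem 5.2, is that $\rho$ is the true optimum. For transitive chains with a small metastable set, or of degree at most $b-2$,

$$\min_{\text{blocks of size}\le b}\lambda_2(\overline P)=\rho(P,1/b)+o(1)\qquad(n\to\infty).\tag{1.2}$$

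A search over all partitions thus reduces to a minimisation in one real variable. For lazy walks of degree at most $b-2$, we also find the best attainable mixing time for the Frobenius objective of [15]. It is $(1+o(1))\log n/(2\log(1/\rho))$.

The paper proceeds as follows. Section 2 fixes notation. Section 3 gives a criterion for a quadratic form to be positive on the block-constant vectors of some partition. Section 4 applies it to the three averaged kernels.

Section 5 proves (1.2) and evaluates the optimum for the hypercube and the cycle.

Section 6 drops transitivity and uniformity of the target. For balanced partitions, it identifies the optimum of $\|GPG'-\Pi\|_\pi$ as $2\sqrt k$ times the Euclidean distance between the law of $(X_0,X_1)$ and $\pi\otimes\pi$, up to an explicit error. It gives a corresponding formula for $GPG$.

### 1.1 Related works

The kernels $GPG$ and their reduction to $\overline P$ are studied in [3]. Following [15], Choi and Wang choose $k$-block partitions by spectral rounding [4] and by minimising a worst-case Bregman divergence [5]. We know of no earlier determination of the optimal gap for small blocks. Other ways of accelerating a chain include composing it with a permutation [1, 2] and adding a random matching [10].

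Our upper bounds use the interlacing method of Marcus, Spielman and Srivastava [16], in the form for permutations developed in [17] and by Hall, Puder and Sawin [9]. For uniform $\pi$, the existence statement in Theorem 4.1 can be extracted from [17] by a limiting argument. The use of exterior powers comes from [9], and Cohen [6] made the construction of [17] algorithmic. The root estimate in Lemma 3.3 is known from [18] and from restricted invertibility [22]. We include short proofs of the versions we need. Mohanty and O'Donnell [19] use related methods to construct quotients of free products of fixed finite graphs.

The expression (1.1) is modelled on the upper edge of a free compression [20], although we use no free probability. Our lower bounds are of Alon–Boppana type [21], and Lemma 6.2 adapts the random-walk test functions of Hoory [11]; see also [23]. The contributions here are the bound for non-uniform targets, the lower bounds valid for every admissible partition, and the resulting optimal values.

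## 2 Preliminaries and definitions

Let $\mathcal X=\{1,\dots,n\}$, and let $\pi$ be a positive probability vector with largest entry $\pi_{\max}$. Write $\mathcal S(\pi)$ and $\mathcal L(\pi)$ for the $\pi$-stationary and the $\pi$-reversible kernels. Irreducibility is not assumed.

The symbol $\|\cdot\|_\pi$ denotes both the norm and the operator norm of $\ell^2(\pi)$. For a kernel $P$, $P^*$ is the $\ell^2(\pi)$-adjoint, and $\|\cdot\|_{F,\pi}$ is the Hilbert–Schmidt norm on $\ell^2(\pi)$. The unweighted norms are written $|u|$, $\|M\|$ and $\|M\|_F$, and $\mathbb R^n_0$ is the space of vectors with sum zero. We put

$$D:=\operatorname{diag}(\pi),\qquad Q:=DP,\qquad \theta=\theta(P):=\sum_x\pi(x)P(x,x).$$

Thus $\theta$ is the mean holding probability. For $P\in\mathcal L(\pi)$ and $z>1$, the spectral theorem gives

$$g(z)=\sum_x\pi(x)(zI-P)^{-1}(x,x)=\int\frac{\mu(dt)}{z-t},\tag{2.1}$$

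where $\mu$ is a probability measure on the spectrum of $P$ with mean $\theta$.

### 2.1 Gibbs kernels and projection chains

Let $(\mathcal O_i)_{i=1}^k$ be a partition of $\mathcal X$ with $k\ge2$. Its Gibbs kernel $G$ is the orthogonal projection of $\ell^2(\pi)$ onto the block-constant functions. Its projection chain is $\overline P(i,j):=Q(\mathcal O_i,\mathcal O_j)/\pi(\mathcal O_i)$. The kernel $GPG$ acts as $\overline P$ on block-constant functions and vanishes on their orthogonal complement. Hence, for $P\in\mathcal L(\pi)$,

$$\lambda_2(\overline P)=\max\{\langle u,Pu\rangle_\pi:\ u\text{ block-constant},\ \pi(u)=0,\ \|u\|_\pi=1\},\tag{2.2}$$

$$\|(GPG)^l-\Pi\|_{F,\pi}^2=\sum_{i=2}^k\lambda_i(\overline P)^{2l}.\tag{2.3}$$

If $P$ is also positive-semidefinite, then $\|GPG-\Pi\|_\pi=\lambda_2(\overline P)$. For any $M\in\mathcal S(\pi)$,

$$\|MG-\Pi\|_\pi^2=\lambda_2(\overline{M^*M}).\tag{2.4}$$

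### 2.2 Stable polynomials and exterior powers

A real polynomial is *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. We use three standard facts.

**(F1)** If $M$ is Hermitian and the $B_i$ are positive-semidefinite, then $\det(M+\sum_i z_iB_i)$ is stable. Stability is preserved by differentiating in a direction with non-negative coordinates and by setting a variable to a real value [24].

**(F2)** Let $p,q$ be monic polynomials of the same degree, all of whose convex combinations are real-rooted. Then the second largest root of each is at most the largest root of the other [7], [16, Section 4].

**(F3)** The exterior powers $\Lambda^c\mathbb R^m_0$, $0\le c\le m-1$, are absolutely irreducible and pairwise inequivalent representations of the symmetric group [8]. Let $\sigma$ be a uniform permutation, and let $\xi,\xi'$ have degrees $c,c'$. By Schur orthogonality, $\mathbb E[(\sigma\xi)(\sigma\xi')^T]$ is zero if $c\ne c'$, and is $\langle\xi,\xi'\rangle\binom{m-1}{c}^{-1}I$ if $c=c'$.

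## 3 Compressing a symmetric matrix onto a partition

Fix positive integers $n_1,\dots,n_k$ with sum $n$. Arrange $n$ slots in order, with the first $n_1$ forming block 1, the next $n_2$ forming block 2, and so on. A *placement* $\alpha$ assigns distinct states to an initial segment of the slots. Its *children* are the placements that fill one further slot.

For a real subspace $\mathcal V$, let $M[\mathcal V]$ be the compression of a matrix $M$ to $\mathcal V$, written in a real orthonormal basis. For Hermitian $M$, define

$$p_\alpha(t;M):=\mathbb E\det\big(tI+M[\mathcal V]\big),$$

where $\mathcal V$ is the space of block-constant vectors in $\mathbb R^n_0$ for a uniformly random completion of $\alpha$. This polynomial is monic of degree $k-1$, and it is the average of the polynomials of the children of $\alpha$.

**Lemma 3.1.** *The polynomial $p_\alpha(\cdot\,;M)$ is real-rooted, and for rational $M$ it can be computed in polynomial time. For the empty placement, it is a constant multiple of the $(n-k)$-th derivative of $\det(tI+M[\mathbb R^n_0])$.*

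*Proof.* The claim is clear for a full placement. Otherwise, let $\mathcal U$ be the set of unplaced states. Let $\mathcal W$ be the space of zero-sum vectors supported on $\mathcal U$, and put $m=\dim\mathcal W$. Fix one completion, with space $\mathcal V$. A random completion has space $\sigma\mathcal V$, where $\sigma$ is a uniform permutation of $\mathcal U$. Such a $\sigma$ fixes $\mathcal W^\perp$ pointwise.

Projection onto $\mathcal W^\perp$ replaces the values on $\mathcal U$ by their mean. At most one block meets both $\mathcal U$ and its complement. If the value of $u\in\mathcal V$ on that block equals the mean of $u$ on $\mathcal U$, then its projection lies in $\mathcal V$. Therefore

$$(\mathcal V\cap\mathcal W^\perp)\oplus(\mathcal V\cap\mathcal W)$$

has codimension at most one in $\mathcal V$. Let $\mathbf u$ and $\mathbf w$ be orthonormal bases of the two summands, and put $c=\dim(\mathcal V\cap\mathcal W)$.

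Suppose that the codimension is one. Complete the orthonormal basis of $\mathcal V$ by a vector $a_0u_0+a_1w_0$. Here $u_0\in\mathcal W^\perp$ and $w_0\in\mathcal W$ are unit vectors orthogonal to $\mathbf u$ and $\mathbf w$. The wedge of this basis is

$$\zeta=a_0\,\mathbf u\wedge u_0\wedge\mathbf w+a_1\,\mathbf u\wedge w_0\wedge\mathbf w.$$

With $M_t=tI+M$, we have $\det M_t[\sigma\mathcal V]=(\sigma\zeta)^T(\Lambda^{k-1}M_t)(\sigma\zeta)$. By (F3),

$$p_\alpha(t;M)=\frac{a_0^2}{\binom mc}\sum_{|J|=c}\det M_t[\mathbf u,u_0,J]+\frac{a_1^2}{\binom m{c+1}}\sum_{|J|=c+1}\det M_t[\mathbf u,J],$$

where $J$ ranges over subsets of an orthonormal basis of $\mathcal W$.

Let $E_{\mathcal W}$ be the projection onto $\mathcal W$, and set

$$F(t,s,s'):=\det\Big(\big(M_t+sE_{\mathcal W}+s'u_0u_0^T\big)\big[\operatorname{span}(\mathbf u,u_0)\oplus\mathcal W\big]\Big).$$

The two sums are the coefficients of $s^{m-c}$ and of $s^{m-c-1}s'$ in $F$. Hence, for some $\beta_0,\beta_1\ge0$,

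$$p_\alpha(t;M)=\partial_s^{m-c-1}(\beta_0\partial_s+\beta_1\partial_{s'})F(t,0,0).$$

This is real-rooted by (F1).

If the codimension is zero, omit $u_0$ and $s'$. The same calculation gives a multiple of $\partial_s^{m-c}F(t,0)$. This case includes the empty placement, where $\mathcal W=\mathbb R^n_0$ and $m-c=n-k$.

Finally, all the subspaces and projections involved are rational, as are $a_0^2$ and $a_1^2$. So $F$, and hence $p_\alpha$, can be found by evaluating determinants and interpolating in three variables. ∎

**Lemma 3.2.** *Let $A$ be real symmetric and let $\alpha$ be a placement that is not full. Some child $\alpha'$ has the property that the largest root of $p_{\alpha'}(\cdot\,;A)$ is at most that of $p_\alpha(\cdot\,;A)$.*

*Proof.* Write $p_x$ for the polynomial of the child that places $x$ next. For distinct unplaced states $x,y$, put $v=(e_x-e_y)/\sqrt2$ and

$$T_\phi=I+(e^{i\phi}-1)vv^T.$$

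This matrix is unitary. When $e^{i\phi}=-1$ it is the transposition of $x$ and $y$, which maps the completions of one child to those of the other.

We have $\Lambda^{k-1}T_\phi=E_0+e^{i\phi}E_1$ for real orthogonal projections $E_0,E_1$ that do not depend on $\phi$. For real $t$, the matrix $\Lambda^{k-1}(tI+A)$ is real symmetric. For real $\zeta$, its Hermitian form at $E_0\zeta+e^{i\phi}E_1\zeta$ is therefore an affine function of $\cos\phi$. It follows that

$$p_x(t;T_\phi^{-1}AT_\phi)=\frac{1+\cos\phi}2\,p_x(t;A)+\frac{1-\cos\phi}2\,p_y(t;A).$$

The left side is real-rooted by Lemma 3.1, so (F2) applies to every pair of children.

Let $t_0$ be the smallest of the children's largest roots. For each child, $t_0$ lies between its two largest roots (or is at most its only root, if $k=2$). Hence $p_x(t_0;A)\le0$ for all $x$. The average of the $p_x$ therefore has a root in $[t_0,\infty)$. ∎

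**Lemma 3.3.** *Let $q$ be real-rooted of degree at least two, and let $\delta>0$. Suppose that $t$ exceeds all roots of $q$ and that $q'(t)/q(t)\le1/\delta$. Then $t-\delta$ exceeds all roots of $q'$, and $q''(t-\delta)/q'(t-\delta)\le1/\delta$.*

*Proof.* Let $t_i$ be the roots of $q$. There are at least two, and $\sum_i\delta/(t-t_i)\le1$. So $t-\delta$ exceeds every $t_i$, and hence every root of $q'$.

Put $y_i=\delta/(t-\delta-t_i)>0$. Then $\sum_i y_i/(1+y_i)\le1$, and Cauchy–Schwarz gives $(\sum_i y_i)^2\le\sum_i y_i(1+y_i)$. Consequently

$$\delta\,\frac{q''(t-\delta)}{q'(t-\delta)}=\frac{(\sum_iy_i)^2-\sum_iy_i^2}{\sum_iy_i}\le1.\qquad∎$$

**Proposition 3.4.** *Let $A$ be real symmetric and put $A_0=A[\mathbb R^n_0]$. Suppose that, for some $s>0$,*

$$A_0+sI\succ0\qquad\text{and}\qquad \operatorname{Tr}\big(A_0(A_0+sI)^{-1}\big)\ge k-1.$$

*Then there is a partition with block sizes $n_1,\dots,n_k$ such that $u^TAu\ge0$ for every block-constant $u\in\mathbb R^n_0$. For rational $A$, it can be found in deterministic polynomial time.*

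*Proof.* Let $q(t)=\det(tI+A_0)$. By hypothesis, $s$ exceeds the roots of $q$, and

$$0<q'(s)/q(s)=\operatorname{Tr}(A_0+sI)^{-1}\le(n-k)/s.$$

Apply Lemma 3.3 a total of $n-k$ times, with $\delta=s/(n-k)$. This shows that all roots of $q^{(n-k)}$ are negative.

Starting from the empty placement, move repeatedly to a child whose largest root is smallest. By Lemmas 3.1 and 3.2, we reach a partition for which $\det(tI+A[\mathcal V])$ has only negative roots. Thus $A[\mathcal V]\succ0$. The procedure computes at most $n^2$ rational polynomials and compares their largest roots, which takes polynomial time. ∎

## 4 Ramanujan bounds for $GPG$, $PG$ and $G'PG$

**Theorem 4.1.** *Let $P\in\mathcal L(\pi)$ and $(k-1)\pi_{\max}\le\varepsilon<1$. For any positive integers $n_1,\dots,n_k$ with sum $n$, there is a partition with these block sizes such that*

$$\lambda_2(\overline P)\le\rho(P,\varepsilon).$$

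*Given rational $\pi$, $P$ and $\lambda>\rho(P,\varepsilon)$, a partition with these sizes and with $\lambda_2(\overline P)\le\lambda$ can be found in deterministic polynomial time.*

*Proof.* There are finitely many partitions and $\lambda_2(\overline P)\le1$, so it suffices to treat $\rho(P,\varepsilon)<\lambda\le1$. Choose $z>1$ with $(z-\lambda)g(z)\le1-\varepsilon$. Put

$$A=\lambda D-Q+(1-\lambda)\pi\pi^T,\qquad s=(z-\lambda)\pi_{\max}.$$

Then $A\mathbf 1=0$, and

$$A+sI=(zD-Q)+(z-\lambda)(\pi_{\max}I-D)+(1-\lambda)\pi\pi^T.$$

The first summand is positive definite and the other two are positive-semidefinite.

Fix $x$, and write $g_x=(zI-P)^{-1}(x,x)$ and $a_x=\pi(x)/\pi_{\max}$. We have

$$A+sI\succeq zD-Q+s(1-a_x)e_xe_x^T,\qquad (zD-Q)^{-1}(x,x)=g_x/\pi(x).$$

The Sherman–Morrison formula, followed by the inequality between harmonic and arithmetic means, gives

$$s(A+sI)^{-1}(x,x)\le\Big(\frac{a_x}{(z-\lambda)g_x}+1-a_x\Big)^{-1}\le a_x(z-\lambda)g_x+1-a_x.$$

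Subtracting from one and summing over $x$, we obtain

$$\operatorname{Tr}\big(A(A+sI)^{-1}\big)\ge\frac{1-(z-\lambda)g(z)}{\pi_{\max}}\ge k-1.$$

Since $A\mathbf 1=0$, this trace is unchanged when $A$ is replaced by $A_0$. Proposition 3.4 now gives a partition for which $u^TAu\ge0$ on block-constant vectors of sum zero. Using $A\mathbf 1=0$ again, the inequality holds for all block-constant $u$. When $\pi(u)=0$, it reads $\langle u,Pu\rangle_\pi\le\lambda\|u\|_\pi^2$, and (2.2) finishes the proof. ∎

We next give bounds that use only the mean holding probability. Put

$$\psi(a,\varepsilon):=\sqrt{a(1-\varepsilon)}+\sqrt{\varepsilon(1-a)}.$$

**Corollary 4.2.** *Prescribe $k$ block sizes and let $(k-1)\pi_{\max}\le\varepsilon<1$. In each case below, some partition with these sizes satisfies the stated bound.*

1. *If $P\in\mathcal L(\pi)$ is positive-semidefinite and $\theta\le a\le1-\varepsilon$, then $\|GPG-\Pi\|_\pi\le\rho(P,\varepsilon)\le\psi(a,\varepsilon)^2$.*
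2. *If $P\in\mathcal L(\pi)$ and $\theta\le1-2\varepsilon$, then*
$$\lambda_2(\overline P)\le\theta(1-2\varepsilon)+2\sqrt{(1-\theta^2)\varepsilon(1-\varepsilon)}.$$
3. *If $P\in\mathcal S(\pi)$ and $\theta(P^*P)\le a\le1-\varepsilon$, then $\|PG-\Pi\|_\pi\le\psi(a,\varepsilon)$.*
4. *If $P\in\mathcal S(\pi)$, $k\pi_{\max}\le\varepsilon\le\frac12$, and $G'$ is any given $k$-block Gibbs kernel, then $\|G'PG-\Pi\|_\pi\le2\sqrt{\varepsilon(1-\varepsilon)}$.*

*Proof.* For item 1, convexity in (2.1) gives $g(z)\le a/(z-1)+(1-a)/z$. With $y=z-1+a$, this yields

$$z-\frac{1-\varepsilon}{g(z)}\le a+\varepsilon-2a\varepsilon+\varepsilon y+\frac{(1-\varepsilon)a(1-a)}y.$$

The right side is minimised at $y=\sqrt{a(1-a)(1-\varepsilon)/\varepsilon}$, which is at least $a$ because $a+\varepsilon\le1$. Its infimum over $y>a$ is therefore $\psi(a,\varepsilon)^2$.

Item 2 is item 1 applied to $(I+P)/2$ with $a=(1+\theta)/2$. Item 3 follows from item 1 and (2.4).

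For item 4, the kernel $P^*G'P$ has rank at most $k$ and spectrum in $[0,1]$. Hence $\theta(P^*G'P)\le\pi_{\max}\operatorname{Tr}(P^*G'P)\le\varepsilon$. Apply item 3 to $G'P$ with $a=\varepsilon$. ∎

A uniformly random partition need not satisfy these bounds. Suppose that $\pi$ is uniform and that half of the states have holding probability close to one. For fixed $b$, with high probability some random block of size $b$ consists only of such states, and the gap is then close to zero.

## 5 The exact optimum for transitive chains

In this section $\pi$ is uniform, $P$ is symmetric and $b\ge2$ is an integer. We assume that $P$ is *walk-regular*, meaning that $P^l(x,x)$ does not depend on $x$ for any $l$. This holds for every transitive chain, and in particular for every symmetric random walk on a group.

For $z>1$, put $R=(zI-P)^{-1}$. This matrix is non-negative, its diagonal entries equal $g=g(z)\ge1/z$, and its row sums equal $1/(z-1)$. The vectors $r_y:=R(\cdot,y)/g$ satisfy

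$$r_y(y)=1,\qquad r_y^T(zI-P)r_y=\frac1g,\qquad \sum_{x\ne y}r_y(x)\le\frac1{z-1}.\tag{5.1}$$

By walk-regularity,

$$\kappa(z):=(b-1)(|r_y|^2-1)$$

does not depend on $y$. It is continuous in $z$, and (5.1) shows that $\kappa(1+\sqrt b)<1$.

The next lemma constructs a test function for an arbitrary partition.

**Lemma 5.1.** *Take a partition with blocks of size at most $b$, a number $z>1$, an integer $\ell\ge1$, and a vector $f\ge0$ with $|f|=1$. Put*

$$\kappa=\kappa(z),\qquad\Sigma=\sum_{t=0}^\ell\kappa^t,\qquad L=bG\sum_{t=0}^\ell(bRG/g)^t.$$

*There is a block-constant vector $h$ with $0\le h\le Lf$, $|h|^2=b\Sigma$, and*

$$\frac{h^TPh}{|h|^2}\ge\rho(P,1/b)-\frac{f^T(zI-P)f+zb\kappa^\ell}{b\Sigma}.$$

*Proof.* Squares and square roots of vectors are taken entrywise. For $w\ge0$, let

$$\mathcal D(w)=z\sum_xw(x)-\sum_{x,y}P(x,y)\sqrt{w(x)w(y)}.$$

This functional is homogeneous of degree one, and it is subadditive by Cauchy–Schwarz. Also $\mathcal D(u^2)=u^T(zI-P)u$ for $u\ge0$.

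Since the blocks have size at most $b$, the symmetric matrix $K=bG-I$ is non-negative. Its row sums are $b-1$. Define

$$w_0=f^2,\qquad w_t=\sum_y(Kw_{t-1})(y)\,(r_y^2-e_y),\qquad h^2=bG\sum_{t=0}^\ell w_t.$$

Each $w_t$ is non-negative and has sum $\kappa^t$. So $h$ is block-constant and $|h|^2=b\Sigma$. Writing $bG=I+K$, we get

$$h^2=f^2+\sum_{t=1}^\ell\sum_y(Kw_{t-1})(y)\,r_y^2+Kw_\ell.$$

Subadditivity and (5.1) give

$$h^T(zI-P)h\le f^T(zI-P)f+\frac{(b-1)\Sigma}{g}+z(b-1)\kappa^\ell.$$

Dividing by $b\Sigma$ and using $z-(1-1/b)/g\ge\rho(P,1/b)$ proves the displayed bound.

The non-zero entries of $bG$ are at least one, so $\sqrt{Kw}\le\sqrt{bGw}\le bG\sqrt w$ for $w\ge0$. Hence $\sqrt{w_t}\le(bRG/g)\sqrt{w_{t-1}}$, and $h\le Lf$ follows. ∎

Write $\Phi(S):=Q(S,\mathcal X\setminus S)/\pi(S)$ for the conductance of a non-empty set $S$.

**Theorem 5.2.** *Fix $b\ge2$. Consider a sequence of symmetric walk-regular kernels $P$ with $n\to\infty$, satisfying one of the following conditions:*

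*(a) there are non-empty sets $S$ with $\pi(S)\to0$ and $\Phi(S)\to0$;*

*(b) each row of $P$ has at most $b-2$ non-zero off-diagonal entries.*

*Then, with the minimum taken over all partitions into blocks of size at most $b$,*

$$\rho(P,1/b)-o(1)\le\min\lambda_2(\overline P)\le\rho(P,1/b).$$

*Proof.* The upper bound is Theorem 4.1 with $k=\lceil n/b\rceil$, since $(k-1)/n<1/b$.

For the lower bound, fix a small $\delta>0$ and a large $\ell$. For $z\ge1+\delta$, all row and column sums of $L$ are at most a constant $C=C(b,\delta,\ell)$. By (2.2), a block-constant $h$ satisfies

$$h^TPh\le\lambda_2(\overline P)|h|^2+\frac2n\Big(\sum_xh(x)\Big)^2.$$

Lemma 5.1 therefore gives, for every admissible partition,

$$\rho(P,1/b)-\lambda_2(\overline P)\le\frac{f^T(zI-P)f+zb\kappa^\ell+2C^2(\sum_xf(x))^2/n}{b\Sigma}.\tag{5.2}$$

*Case 1: $\kappa(1+\delta)\ge1$.* Choose $z\in[1+\delta,1+\sqrt b]$ with $\kappa(z)=1$, and let $f=e_o$ for any state $o$. Then $\Sigma=\ell+1$, and the right side of (5.2) is at most

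$$\frac{2(1+\sqrt b)}{\ell+1}+\frac{C^2}n.$$

*Case 2: $\kappa(1+\delta)<1$ and (a) holds.* Take $z=1+\delta$ and $f=\mathbf 1_S/\sqrt{|S|}$. Then $f^T(zI-P)f=\delta+\Phi(S)$ and $\kappa^\ell/\Sigma\le1/(\ell+1)$. The right side of (5.2) is at most

$$\delta+\Phi(S)+\frac{1+\delta}{\ell+1}+C^2\pi(S).$$

Under (a), let $n\to\infty$, then $\ell\to\infty$, and then $\delta\to0$.

Under (b), the case $P=I$ is trivial. Otherwise write $P=\theta I+(1-\theta)P^\circ$, where $P^\circ$ is walk-regular with zero diagonal. Passing from $P^\circ$ to $P$ transforms both $\lambda_2(\overline P)$ and $\rho$ by $t\mapsto\theta+(1-\theta)t$. We may thus assume that $P=P^\circ$. For $x\ne y$, the identity $zR=I+PR$ gives $r_y(x)\ge P(x,y)/z$. Hence

$$\kappa(z)\ge\frac{b-1}{(b-2)z^2}.$$

So Case 1 always applies once $\delta$ is small, and the same limits finish the proof. ∎

Some hypothesis is needed: for $P=\Pi$ the optimum is zero, whereas $\rho(P,1/b)\to1/b$. By (2.4), the theorem also solves the problem for $PG$ whenever $P^*P$ satisfies its hypotheses.

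### 5.1 Optimal mixing time in Frobenius norm

For fixed $\xi>0$, let $t_F(G)$ be the least $l\ge1$ with $\|(GPG)^l-\Pi\|_{F,\pi}\le\xi$.

**Corollary 5.3.** *Let $P$ be the simple random walk with holding probability $1/2$ on a vertex-transitive graph of degree between $1$ and $b-2$. Put $\rho=\rho(P,1/b)$. As $n\to\infty$ with $b$ fixed,*

$$\min_{\text{blocks of size}\le b}t_F(G)=(1+o(1))\frac{\log n}{2\log(1/\rho)}.$$

*Proof.* Jensen's inequality in (2.1) gives $\rho\ge\frac12$, and Corollary 4.2 gives $\rho\le\frac12+\sqrt{b-1}/b<1$. Since $P$ is positive-semidefinite, the partition of Theorem 4.1 makes (2.3) at most $n\rho^{2l}$. This proves the upper bound.

Now take any admissible partition and a small $\eta>0$. Apply Lemma 5.1 to $P^\circ=2P-I$ as in Case 1, with $\ell$ large. For each state $o$, we obtain a block-constant $h_o$ with

$$0\le h_o\le Le_o,\qquad |h_o|\ge1,\qquad h_o^TPh_o\ge(\rho-\eta)|h_o|^2.$$

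Let $E$ be the spectral projection of $GPG$ onto the eigenvalues above $\rho-2\eta$. Then $|Eh_o|^2\ge\eta$. The matrix with columns $h_o$ lies entrywise between $0$ and $L$, so its norm is at most $C$. Summing over $o$ gives $\eta n\le C^2\operatorname{rank}E$.

Thus (2.3) is at least $(\eta n/C^2-1)(\rho-2\eta)^{2l}$. Let $n\to\infty$ and then $\eta\to0$. ∎

### 5.2 Examples: the hypercube, the cycle and the worst case

If $g$ converges pointwise on $(1,\infty)$, then $\rho(P,1/b)$ converges to the value of (1.1) at the limit. Indeed, $g$ is decreasing, so the convergence is locally uniform and omitting $z<1+\delta$ changes the infimum by at most $\delta$. Values $z>b$ play no role, because $g(z)\ge1/z$.

**The lazy walk on the $d$-dimensional hypercube.** Here $g(z)\to1/(z-\frac12)$. Subcubes that fix $\lfloor\sqrt d\rfloor$ coordinates verify (a). Hence

$$\min\lambda_2(\overline P)\longrightarrow\frac12+\frac1{2b}.$$

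The two-block cut in the hypercube example of [15] leaves the gap at $1/d$. The best pairing of states raises it to $\frac14+o(1)$.

**The simple random walk on the cycle.** Here $g(z)\to(z^2-1)^{-1/2}$, and arcs of length $\lfloor\sqrt n\rfloor$ verify (a). The optimum tends to $\sqrt{2b-1}/b$.

**A perfect matching.** If $P$ is a fixed-point-free involution, then $g(z)=z/(z^2-1)$, and a matched pair verifies (a). The optimum tends to $2\sqrt{b-1}/b$. So item 2 of Corollary 4.2 is sharp at $\theta=0$. In particular, three is the least block size that guarantees a uniform gap for all symmetric chains without holding.

## 6 The optimum over balanced partitions for arbitrary chains

We return to a general target $\pi$ and a general $P\in\mathcal S(\pi)$. For $a\in[0,1]$, define

$$H_a:=Q-\pi\pi^T-a(D-\pi\pi^T).$$

This matrix has zero row and column sums. We have

$$\|H_0\|_F^2\le\pi_{\max}\sum_y\operatorname{Var}_\pi P(\cdot,y)\le\pi_{\max}.$$

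Applying the same bound to the kernel $I$ gives

$$\|H_a\|_F\le2\sqrt{\pi_{\max}}.\tag{6.1}$$

### 6.1 Two estimates in terms of second moments

**Lemma 6.1.** *Let $B$ be a real $N\times N$ matrix with zero row and column sums. Let $k$ divide $N$, with $2\le k<N$, and put $\delta=(k-1)/(N-1)$. Below, $E$ and $E'$ are the Euclidean projections onto the block-constant zero-sum vectors of partitions into $k$ blocks of equal size.*

1. *Suppose that $B$ is symmetric, and that its eigenvalues on $\mathbb R^N_0$ have mean $\tau$, variance $v$ and maximum at most $\tau+\beta$. For some $E$, every $u$ in the range of $E$ satisfies*
$$u^TBu\le\big(\tau+2\sqrt{\delta v}+\delta\beta\big)|u|^2.$$
2. *For some $E$ and $E'$,*
$$\|EBE'\|\le\frac{2\sqrt{k-1}}{N-1}\|B\|_F+2\delta\|B\|.$$

*Proof.* For item 1, shift $B$ on $\mathbb R^N_0$ so that $\tau=0$. For $z>\beta$, let $m(z)$ be the mean of $(z-t)^{-1}$ over the eigenvalues $t$. The identity

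$$\frac1{z-t}=\frac1z+\frac t{z^2}+\frac{t^2}{z^2(z-t)}$$

gives $1/m(z)\ge z-v/(z-\beta)$. Proposition 3.4 applies with $s=(1-\delta)/m(z)$ and $A=(z-s)I-B$. Moreover,

$$z-s\le\delta z+\frac v{z-\beta}.$$

Taking the infimum over $z$ proves item 1.

For item 2, apply item 1 to $BB^T$. Here $\tau=\|B\|_F^2/(N-1)$ and $v\le\tau\|B\|^2$, and we may take $\beta=\|B\|^2$. We obtain $E$ with

$$\|EB\|\le\frac{\|B\|_F}{\sqrt{N-1}}+\sqrt\delta\,\|B\|.$$

Now apply this inequality to $(EB)^T$, which has rank at most $k-1$. This gives $E'$ with $\|EBE'\|\le2\sqrt\delta\,\|EB\|$. ∎

In the next lemma, each edge of a multigraph, including each loop, is a pair of distinct opposite arcs $e,\bar e$ of equal weight $w_e\ge0$. The adjacency matrix is $W(i,j)=\sum_{e:i\to j}w_e$.

**Lemma 6.2.** *Suppose that the multigraph has $m$ vertices and that all weights are at most $\omega\in(0,1]$. Suppose also that the row sums of $W$ are at most $2$, that $\lambda_1(W)-\lambda_2(W)\le2$, and that $\lambda_1(W)$ has a unit eigenvector whose entries are at most $\sqrt{2/m}$ in absolute value. Then, for every integer $\ell\ge1$,*

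$$\lambda_2(W)\ge\frac{2\ell}{\ell+1}\Big(\frac1m\sum_ew_e^2\Big)^{1/2}-4\omega-\frac8m\Big(\frac3\omega\Big)^{2\ell},$$

*where the sum is over arcs.*

*Proof.* Put $d_i=\omega^2+\sum_{e\text{ leaving }i}w_e^2$. Consider the walk that, at $i$, follows the arc $e$ with probability $w_e^2/d_i$ and pauses with probability $\omega^2/d_i$. The law proportional to $(d_i)$ is stationary for this walk.

Fix a starting vertex. For each trajectory $\gamma$ of length at most $\ell$, let $\phi(\gamma)$ be the square root of its probability. Define $h\ge0$ by

$$h(i)^2=\sum_{\gamma\text{ ending at }i}\phi(\gamma)^2.$$

Then $|h|^2=\ell+1$. At each vertex, the square roots of the one-step probabilities sum to at most $3/\omega$. Hence $\sum_ih(i)\le2(3/\omega)^\ell$, and

$$h^TWh\le(\ell+1)\lambda_2(W)+\frac{16}m\Big(\frac3\omega\Big)^{2\ell}.\tag{6.2}$$

For an arc $e:i\to j$, consider the pairs $(\gamma,\gamma')$ of the following two kinds:

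- $\gamma'=\gamma e$, and the last step of $\gamma$ is not $\bar e$;
- $\gamma=\gamma'\bar e$, and the last step of $\gamma'$ is not $e$.

A trajectory occurs at most once as a first coordinate and at most once as a second. By Cauchy–Schwarz, $h(i)h(j)$ is at least the sum of $\phi(\gamma)\phi(\gamma')$ over these pairs. Multiply by $w_e$ and sum over $e$. Writing $d_\gamma$ for the value of $d$ at the endpoint of $\gamma$, we get

$$h^TWh\ge2\sum_{|\gamma|<\ell}\phi(\gamma)^2\,\frac{d_\gamma-2\omega^2}{\sqrt{d_\gamma}}\ge2\sum_{|\gamma|<\ell}\phi(\gamma)^2\big(\sqrt{d_\gamma}-2\omega\big).$$

Under the stationary law, the mean of $\sqrt{d_i}$ is

$$\frac{\sum_id_i^{3/2}}{\sum_id_i}\ge\Big(\frac1m\sum_id_i\Big)^{1/2}\ge\Big(\frac1m\sum_ew_e^2\Big)^{1/2}.$$

Average over a stationary starting vertex and compare with (6.2). ∎

### 6.2 The leading term of the optimum

Put $\varepsilon=k\pi_{\max}$ and $\eta=\varepsilon^{1/4}$. Call a $k$-block partition *balanced* if every block has mass in $[(1-\eta)/k,(1+\eta)/k]$.

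**Theorem 6.3.** *Let $P\in\mathcal S(\pi)$, $\varepsilon\le1/16$ and $k\ge(2/\varepsilon)^4$. Put*

$$r=\varepsilon^{3/4}+\varepsilon^{1/2}\,\frac{\log(1/\varepsilon)}{\log k}.$$

*The following hold, with minima over balanced partitions and with absolute implied constants.*

1. *We have*
$$\min_{G,G'}\|GPG'-\Pi\|_\pi=2\sqrt k\,\|H_0\|_F+O(r).$$
2. *If $P\in\mathcal L(\pi)$, then $\min_G\lambda_2(\overline P)=\theta+O(\sqrt\varepsilon)$. More precisely,*
$$\min_G\lambda_2(\overline P)\le\theta+2\sqrt k\,\|H_\theta\|_F+O(r),$$
*and the matching lower bound holds if $P(x,x)$ does not depend on $x$.*

*Proof.* By (6.1), $\sqrt k\|H_a\|_F\le2\sqrt\varepsilon$. Multiplying this quantity by $1+O(\eta)$ therefore changes it by $O(r)$.

*Step 1: forming bins.* Let $N=k\lfloor\eta/\varepsilon\rfloor\ge8k$ and $\delta=(k-1)/(N-1)$. Then

$$N\pi_{\max}\le\eta,\qquad\delta\le2\varepsilon^{3/4},\qquad(k-1)\Big(\frac N{N-1}\Big)^3\le k.\tag{6.3}$$

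Sort the states by decreasing mass and cut the list into layers of length $N$. Pad the last layer with states of mass zero, giving them zero rows and columns in $H_a$. Distribute layer $s$ over $N$ bins by a uniform permutation matrix $\sigma_s$, independently for different layers. Let $Y$ be the state–bin incidence matrix.

Each bin mass lies between the sum of the layer minima and the sum of the layer maxima, and so does $1/N$. These two sums differ by at most $\pi_{\max}$. Hence, for $w\in\mathbb R^N$,

$$(1-\eta)|w|^2\le N\|Yw\|_\pi^2\le(1+\eta)|w|^2.\tag{6.4}$$

Every grouping of the bins into $k$ groups of equal size gives a balanced partition.

Let $\Gamma$ be the projection onto $\mathbb R^N_0$. It commutes with $\sigma_s$, and $\mathbb E[\Gamma\sigma_s]=0$. Write $H^{st}$ for the submatrix of $H$ indexed by layers $s$ and $t$.

*Step 2: the upper bound in item 1.* Take an independent copy $Y'$ of $Y$, and put

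$$B=NY^TH_0Y'=N\sum_{s,t}\sigma_s^T\Gamma H_0^{st}\Gamma\sigma'_t.$$

The second equality holds because $B=\Gamma B\Gamma$. Distinct summands are orthogonal in expectation, so some outcome has $\|B\|_F\le N\|H_0\|_F$. Since $u^TH_0u'=\langle u,(P-\Pi)u'\rangle_\pi$, (6.4) gives $\|B\|\le1+\eta$.

Group the bins by item 2 of Lemma 6.1. By (6.3) and (6.4),

$$\|GPG'-\Pi\|_\pi\le\frac{\|EBE'\|}{1-\eta}\le\frac{2\sqrt k\|H_0\|_F+3\delta}{1-\eta}.$$

*Step 3: the upper bound in item 2.* Put

$$B=NY^TH_\theta Y=N\sum_{s,t}T_{st},\qquad T_{st}=\sigma_s^T\Gamma H_\theta^{st}\Gamma\sigma_t.$$

With $u_0=u-\pi(u)$, we have

$$u^TH_\theta u=\langle u_0,(P-\theta I)u_0\rangle_\pi.\tag{6.5}$$

By (6.4) and (6.5), the spectrum of $B$ lies in an interval of length $2(1+\eta)\le3$. We may therefore take $\beta=3$ in Lemma 6.1. Let $\tau$ and $v$ be as in that lemma.

We have $\operatorname{Tr}H_\theta=-(1-\theta)\sum_x\pi(x)^2\le0$. Writing $\mathbf 1_s$ for the indicator of layer $s$, (6.5) gives

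$$\mathbb E\operatorname{Tr}B=N\operatorname{Tr}H_\theta-\sum_s\mathbf 1_s^TH_\theta\mathbf 1_s\le2.$$

Hence $\mathbb E\tau\le2\delta$.

The matrices $T_{ss}-\mathbb ET_{ss}$ and $T_{st}+T_{ts}$, for $s<t$, have mean zero and are pairwise orthogonal in expectation. For $s\ne t$, (F3) with $c=1$ gives

$$\mathbb E\operatorname{Tr}(T_{st}^2)=\frac{\|\Gamma H_\theta^{st}\Gamma\|_F^2}{N-1}.$$

By symmetry, $\mathbb EB$ is scalar on $\mathbb R^N_0$. It follows that

$$\mathbb Ev\le\frac{\mathbb E\|B-\mathbb EB\|_F^2}{N-1}\le\frac{N^3}{(N-1)^2}\|H_\theta\|_F^2.$$

By Jensen's inequality and (6.3), some outcome satisfies

$$\tau+2\sqrt{\delta v}+3\delta\le2\sqrt k\|H_\theta\|_F+5\delta.$$

Group the bins by item 1 of Lemma 6.1. Then (6.4) and (6.5) give

$$\lambda_2(\overline P)\le\theta+\frac{2\sqrt k\|H_\theta\|_F+5\delta}{1-\eta}.$$

*Step 4: the lower bounds.* Given two balanced partitions, form a bipartite multigraph on their $2k$ blocks. For each $x\in\mathcal O_i$ and $y\in\mathcal O'_j$, include an edge of weight

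$$\frac{Q(x,y)}{\sqrt{\pi(\mathcal O_i)\pi(\mathcal O'_j)}}.$$

The eigenvalues of its adjacency matrix are plus and minus the $k$ largest singular values of $GPG'$. So $\lambda_2(W)=\|GPG'-\Pi\|_\pi$.

The weights are at most $\omega=2\varepsilon$, and the row sums are at most $\sqrt3$. A top eigenvector is proportional to the square roots of the block masses. Thus Lemma 6.2 applies, and

$$\Big(\frac1m\sum_ew_e^2\Big)^{1/2}\ge\frac{\sqrt k\|Q\|_F}{1+\eta}\ge\frac{\sqrt k\,(\|H_0\|_F-\pi_{\max})}{1+\eta}.$$

Take $\ell=\lfloor\log k/(4\log(2/\varepsilon))\rfloor\ge1$. The last term in Lemma 6.2 is then at most $8/\sqrt k\le2\varepsilon^2$, and $1/(\ell+1)\le4\log(2/\varepsilon)/\log k$. This proves item 1.

If $P$ is reversible and $P(x,x)=\theta$ for all $x$, use the multigraph on the $k$ blocks of a single partition. Include one edge, weighted as above, for each pair of distinct states. Its adjacency matrix is similar to $\overline P-\theta I$. The same argument applies with $Q-\theta D$ in place of $Q$, since $\|Q-\theta D\|_F\ge\|H_\theta\|_F-\pi_{\max}$.

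Finally, for any reversible $P$ we have $\sum_i\pi(\mathcal O_i)\overline P(i,i)\ge\theta$. Some block therefore has $\overline P(i,i)\ge\theta$. Its centred indicator in (2.2) gives $\lambda_2(\overline P)\ge\theta-O(1/k)$, which completes item 2. ∎

For a Metropolis chain that never proposes its current state, item 2 says that the best gap is the mean acceptance rate, up to $O(\sqrt\varepsilon)$.

For uniform $\pi$, we have $\|H_0\|_F=\|P-\Pi\|_{F,\pi}/n$. So the Frobenius distance of the base kernel determines the best operator norm after averaging. For example, take the simple random walk on any regular graph of fixed degree $d$, and let $b=n/k\to\infty$ with $b=n^{o(1)}$. Both optima in Theorem 6.3 are then $(2+o(1))/\sqrt{bd}$, whatever the bottlenecks of the graph.

### 6.3 Limitations

The algorithm is polynomial in the number of states, so it does not directly apply to exponentially large, implicitly given spaces. Our results require $k$ to be at most about $1/\pi_{\max}$. For a strongly non-uniform target, the blocks may therefore contain many light states.

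The bounds for $GPG$ control the operator norm only when $P$ is positive-semidefinite, as it is after lazification. In Theorem 6.3, the error can exceed the Frobenius term when $\|H_a\|_F$ is much smaller than $\sqrt{\pi_{\max}}$.

We have not determined the exact optimum at fixed $b$ beyond Theorem 5.2. Nor have we determined the second-order term in Theorem 6.3 when the holding probabilities vary.
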